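\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\heading}[1]{\bigskip\begin{center}{\bf #1}\end{center}}

\begin{document}

\begin{center}
{\large A SHORT PROOF OF THE EFFICIENCY FORMULAS FOR\\
IMPROVED PREDICTION LIMITS AND INTERVALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.}
Kabaila and Syuhada (2009) show that the improved prediction limit of
Barndorff-Nielsen and Cox (1994), and an analogous improved prediction
interval, have conditional coverage error $O(n^{-3/2})$ and an asymptotic
efficiency in which the conditional bias of the parameter estimator plays no
part. Their proof evaluates the correction term, expands the end points to
second order and finds that the bias cancels. We give a shorter proof, which
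needs none of these three steps. Moving an end point changes length and
coverage in a fixed proportion, apart from the area of a small triangle. To the
required order, the mean of this area involves only the second moments of the
estimator. This one fact yields both the coverage and the efficiency results,
for both limits and intervals, with all remainder terms bounded.

\heading{1. INTRODUCTION}

\noindent Let $Y_1,\ldots,Y_n$ be observations on a time series of continuous
random variables whose law is indexed by a parameter vector $\theta$, and let
$Y_{n+k}$ be the value to be predicted, for a fixed $k\ge1$. The vectors
$Y^{(t)}=(Y_{t-p+1},\ldots,Y_t)$ are assumed to form a Markov process, as they
do in AR($p$) and ARCH($p$) models. Predictions are judged conditionally on
$Y^{(n)}=y$. If $\theta$ were known, we would take the $1-\alpha$ quantile of
the conditional distribution of $Y_{n+k}$ as an upper prediction limit, and the
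shortest interval of conditional probability $1-\alpha$ as a prediction
interval. The estimative limit and interval result from replacing $\theta$ by
an estimator $\hT$ that is asymptotically distributed like the (conditional)
maximum likelihood estimator.

This replacement causes a coverage error of order $n^{-1}$. The idea of
removing this error by means of an asymptotic expansion goes back to Cox
(1975). Barndorff-Nielsen and Cox (1994, p.~319) and Vidoni (2004) describe an
improved limit whose coverage error is $O(n^{-3/2})$. Ueki and Fueda (2007)
give an equivalent adjustment in terms of the coverage probability of the
estimative limit, and Kabaila and Syuhada (2008) find the correction by
simulation. The correction involves the asymptotic conditional bias of $\hT$,
which can differ markedly between nearly identical estimators (Kabaila and
Syuhada, 2007).

Kabaila and Syuhada (2009) carry the construction over to intervals, and measure
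efficiency by the conditional mean of the limit, or of the length of the
interval. Their main result has three parts. The estimative limit and interval
have coverage error $O(n^{-1})$. The improved limit and interval have coverage
error $O(n^{-3/2})$. Finally, the efficiencies of the improved limit and
interval are given, to order $n^{-1}$, by the formulas \eqref{effZ} and
\eqref{effI} below, from which the bias is absent.

The only proof known to us is theirs. One expansion gives the coverage of the
improved limit. The correction is then worked out by the chain rule and added to
a second-order expansion of the estimative limit, whereupon the bias terms and
the second derivatives of the limit cancel. These calculations are repeated,
with twice as many terms, for the interval. In the present paper they are all
replaced by the single estimate \eqref{area}, proved in Section 2. In Section 3
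we apply it to the limit before and after correction. The difference of the two
equations gives the coverage, and the second equation then gives the efficiency.
In Section 4 we do the same for the interval. The only step that we retain is
the standard expansion \eqref{c}, which defines the correction.

The quantity behind \eqref{area}, probability minus a multiple of length, is the
excess mass of Hartigan (1987), M\"uller and Sawitzki (1991) and Polonik (1995).
The resulting split of the excess size of a prediction set into a coverage term
and an area term is also known. Ohn (2026, Lemma 3.1) states it for general sets
and uses it to study minimax rates in conformal prediction. Our contribution is
to notice that the correction leaves the mean of the area term unchanged to
order $n^{-1}$, and that this proves the result of Kabaila and Syuhada. No
result from these papers is used in the proof.

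\heading{2. INSENSITIVITY OF AN AREA TO SMALL CHANGES\\ IN AN END POINT}

\noindent Fix $\theta$, $y$ and $\alpha$. We write $P$ and $E$ for probability
and expectation under $\theta$, conditional on $Y^{(n)}=y$. Let $F$ and $f$ be
the conditional distribution function and density of $Y_{n+k}$, which are
determined by $\theta$ and $y$. By the Markov property, $F$ is also the
distribution function of $Y_{n+k}$ given all the data. Put $\Delta=\hT-\theta$.
The sign $\doteq$ denotes equality up to $O(n^{-3/2})$. Constants in $O$-terms
are non-random and do not depend on $n$.

Let $x(\tau)$ stand for the prediction limit, or either end point of the
prediction interval, that we would use if the parameter were known to be $\tau$.
Functions of $\tau$ and their derivatives are evaluated at $\theta$ when no
argument is shown. We assume the following.
\begin{itemize}
\item[(A1)] $E\Delta\doteq b/n$, \ $E\Delta\Delta^T\doteq V$ \ and \
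$E|\Delta|^3\doteq0$. Here $b/n$ is the asymptotic conditional bias and
$V=O(n^{-1})$ is the inverse of the expected information matrix.
\item[(A2)] Each $x(\tau)$ has three continuous derivatives near $\theta$, and
$f$ is positive with two continuous derivatives near $x$.
\item[(A3)] For the correction $d(\tau)$ defined in \eqref{d}, $n\,d(\tau)$ is
Lipschitz near $\theta$, uniformly in $n$.
\end{itemize}
The first two relations in (A1) are assumptions (1) and (2) of Kabaila and
Syuhada (2009), who leave their remainders unspecified. The other conditions
spell out the regularity that their formal expansions take for granted.

We first dispose of large estimation errors. Fix a small $\epsilon>0$ and
replace $\hT$ by $\theta$ on the event $B=\{|\Delta|>\epsilon\}$. On this event
$1$, $|\Delta|$ and $|\Delta|^2$ are all $O(|\Delta|^3)$. So the replacement
preserves (A1) and alters any coverage probability by at most $P(B)\doteq0$. If
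$S$ is the improved limit, or the length of the improved interval, the
replacement reduces $ES$ by $E(S1_B)+O(n^{-3/2})$. An expansion of $ES$ proved
after the replacement therefore holds for the original estimator if and only if
\begin{equation}
\label{tail}
E(S1_B)\doteq0 .
\end{equation}
Thus no proof of the efficiency formulas can dispense with \eqref{tail}. It
holds, for example, when $S=O(1+|\Delta|^3)$. In the calculations that follow,
$|\Delta|\le\epsilon$ and $n$ is large.

Let $X=x(\hT)+D$, where $D$ is any function of the data with $D=O(n^{-1})$. The
quantity
\begin{equation*}
A=f(x)(X-x)-\{F(X)-F(x)\}=\int_x^X\{f(x)-f(v)\}\,dv
\end{equation*}
is the signed area between the graph of $f$ and the horizontal line at height
$f(x)$. The region is nearly a triangle, with base $X-x$ and height
$-f'(x)(X-x)$. To be precise, put $R=|\Delta|+n^{-1/2}$, so that $R$ is bounded
and $X-x=\nabla x^T\Delta+O(R^2)$. By Taylor's theorem,
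\begin{equation*}
A=-\tfrac12f'(x)(X-x)^2+O(R^3)=-\tfrac12f'(x)(\nabla x^T\Delta)^2+O(R^3).
\end{equation*}
Since $ER^3\doteq0$, taking expectations gives
\begin{equation}
\label{area}
f(x)\,E(X-x)-E\{F(X)-F(x)\}\doteq a_x,
\end{equation}
where $a_x=-\frac12f'(x)\,\nabla x^TV\nabla x$. This constant involves neither
$b$ nor $D$.

\heading{3. COVERAGE AND EFFICIENCY OF IMPROVED\\ PREDICTION LIMITS}

\noindent Let $z(\tau)$ be the conditional $1-\alpha$ quantile of $Y_{n+k}$
under $\tau$. Put $\lambda=f(z)$ and $G(\tau)=F(z(\tau))$. A limit $Z$ computed
from the data has coverage error $e(Z)=EF(Z)-(1-\alpha)$. For the estimative
limit $\widehat Z=z(\hT)$ this error is, by Taylor's theorem and (A1),
\begin{equation}
\label{c}
E\{G(\hT)-G(\theta)\}\doteq\frac cn,\qquad\text{where}\quad
\frac cn=\frac{\nabla G^Tb}{n}+\frac12\tr(V\nabla^2G).
\end{equation}
In particular, $e(\widehat Z)=O(n^{-1})$. We shall not need to evaluate $c$.

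The improved limit is $Z^+=\widehat Z+d(\hT)$, where
\begin{equation}
\label{d}
d(\theta)=-\frac{c}{n\lambda}
\end{equation}
and $d(\tau)$ is the same quantity computed with $\tau$ as the true parameter.
By (A3), $d(\hT)=d(\theta)+O(|\Delta|/n)$. Hence $d(\hT)=O(n^{-1})$ and, since
$E|\Delta|=O(n^{-1/2})$,
\begin{equation}
\label{Ed}
\lambda\,E\,d(\hT)\doteq-c/n .
\end{equation}

For any limit $Z=\widehat Z+O(n^{-1})$, the estimate \eqref{area} reads
\begin{equation}
\label{keyZ}
\lambda(EZ-z)-e(Z)\doteq a_z .
\end{equation}
Apply this to $Z^+$ and to $\widehat Z$, and subtract. By \eqref{c} and
\eqref{Ed},
\begin{equation}
\label{covZ}
e(Z^+)\doteq e(\widehat Z)+\lambda\,E\,d(\hT)\doteq0 .
\end{equation}
So \eqref{keyZ}, with $Z=Z^+$, becomes
\begin{equation}
\label{effZ}
EZ^+\doteq z-\frac{f'(z)}{2f(z)}\,\nabla z^TV\nabla z .
\end{equation}
Returning to the original estimator, we have proved the result for limits.
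\emph{Under (A1)--(A3), the estimative and improved limits have conditional
coverage probabilities $1-\alpha+O(n^{-1})$ and $1-\alpha+O(n^{-3/2})$,
respectively. If $S=Z^+$ satisfies \eqref{tail}, then its conditional mean is
given by \eqref{effZ}, which does not involve $b$.}

The simulation-based limit $\widetilde Z$ replaces $c/n$ in \eqref{d} by a Monte
Carlo estimate of the coverage error of the estimative limit. Suppose that,
uniformly over true parameter values near $\theta$, (A1) and (A2) hold and the
Monte Carlo error has mean absolute value $O(n^{-3/2})$. The latter can be
arranged by taking enough runs. Then \eqref{c} also holds uniformly, and so
$E|\widetilde Z-Z^+|\doteq0$ after the replacement made in Section 2. As $F$ is
bounded, and Lipschitz near $z$, we have
$F(\widetilde Z)-F(Z^+)=O(|\widetilde Z-Z^+|)$. Thus $\widetilde Z$ satisfies
\eqref{covZ} and, subject to \eqref{tail}, also \eqref{effZ}.

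The practical conclusions of Kabaila and Syuhada (2009) follow. When the
correction is found algebraically, nothing is lost to order $n^{-1}$ by using
the (conditional) maximum likelihood estimator, for whose bias Vidoni (2004,
p.~144) has a formula. When it is found by simulation, all estimators meeting
the assumptions are equally efficient to this order.

\heading{4. COVERAGE AND EFFICIENCY OF IMPROVED\\ PREDICTION INTERVALS}

\noindent Now let the conditional density be continuous and unimodal for every
parameter value. Let $[\ell(\tau),u(\tau)]$ be the interval that, under $\tau$,
has conditional probability $1-\alpha$ and equal density at its two ends. In
this section, put
\begin{equation*}
\lambda=f(\ell)=f(u),\qquad G(\tau)=F(u(\tau))-F(\ell(\tau)).
\end{equation*}
Define $c$ and $d$ as before, using these $\lambda$ and $G$. Then \eqref{c} and
\eqref{Ed} hold for the same reasons. An interval $I=[L,U]$ computed from the
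data has length $|I|=U-L$ and coverage error $e(I)=E\{F(U)-F(L)\}-(1-\alpha)$.
By \eqref{c}, the estimative interval $\widehat I=[\ell(\hT),u(\hT)]$ has
$e(\widehat I)\doteq c/n$. The improved interval is
\begin{equation*}
I^+=\big[\ell(\hT)-d^\ell(\hT),\;u(\hT)+d^u(\hT)\big],
\end{equation*}
where $d^\ell$ and $d^u$ are any measurable functions that are $O(n^{-1})$,
uniformly near $\theta$, and satisfy $d^\ell+d^u=d$.

Let $I$ have end points within $O(n^{-1})$ of those of $\widehat I$. They are in
the correct order, because $\epsilon$ is small and $n$ is large. Subtract
\eqref{area} at $\ell$ from \eqref{area} at $u$. Since $f(\ell)=f(u)=\lambda$,
we obtain
\begin{equation}
\label{keyI}
\lambda\{E|I|-(u-\ell)\}-e(I)\doteq a_u-a_\ell .
\end{equation}
Applying this to $I^+$ and to $\widehat I$, and subtracting, gives
\begin{equation}
\label{covI}
e(I^+)\doteq e(\widehat I)+\lambda\,E\,d(\hT)\doteq0 .
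\end{equation}
So \eqref{keyI}, with $I=I^+$, becomes
\begin{equation}
\label{effI}
E|I^+|\doteq u-\ell-\frac12\left\{\frac{f'(u)}{f(u)}\,\nabla u^TV\nabla u
-\frac{f'(\ell)}{f(\ell)}\,\nabla\ell^TV\nabla\ell\right\}.
\end{equation}
This proves the result for intervals.
\emph{Under (A1)--(A3), the estimative and improved intervals have conditional
coverage probabilities $1-\alpha+O(n^{-1})$ and $1-\alpha+O(n^{-3/2})$,
respectively. If $S=|I^+|$ satisfies \eqref{tail}, then its conditional mean is
given by \eqref{effI}, which involves neither $b$ nor the way in which $d$ is
divided between the two ends.}

Suppose that $d$ is found by simulation, under the conditions of Section 3, and
that the resulting change in $d$ is shared between the two ends. Each end point
then moves by $O(n^{-3/2})$ in mean absolute value. The length and the
probability content are the positive parts of $U-L$ and $F(U)-F(L)$, so the
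Lipschitz bound of Section 3 shows that \eqref{covI} and, subject to
\eqref{tail}, \eqref{effI} remain true.

Equation \eqref{keyI} also explains why the bias has to disappear: among
$O(n^{-1})$ adjustments of $\widehat I$, the coverage determines the mean length
to order $n^{-1}$. Every such adjustment with coverage error $O(n^{-3/2})$ that
satisfies \eqref{tail} obeys \eqref{effI}, however it is constructed.

If the remainders in (A1) are only known to be $o(n^{-1})$, the same proofs
apply with $\doteq$ read as equality up to $o(n^{-1})$. The third moment
condition may then be replaced by uniform integrability of $n|\Delta|^2$. This
makes $E(|\Delta|^21_B)$ and $E(|\Delta|^31_{B^c})$ both $o(n^{-1})$, which is
all that Section 2 requires.

Finally, suppose that the conditional density is also symmetric, and write
$\ell(\tau)=m(\tau)-w(\tau)$ and $u(\tau)=m(\tau)+w(\tau)$. Since
$\nabla G=2\lambda\nabla w$, an equal division of the correction gives
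\begin{equation*}
d^\ell=d^u=-\frac{\nabla w^Tb}{n}-\frac{\tr(V\nabla^2G)}{4\lambda},
\end{equation*}
in agreement with Kabaila and Syuhada (2009, Section 4). Since
$f'(\ell)=-f'(u)$, the formula \eqref{effI} reduces to
\begin{equation*}
E|I^+|\doteq2w-\frac{f'(u)}{f(u)}
\big(\nabla m^TV\nabla m+\nabla w^TV\nabla w\big).
\end{equation*}
The cost of not knowing $\theta$ is then proportional to the sum of the
asymptotic variances of the estimated centre and half-width.

\heading{REFERENCES}

\noindent BARNDORFF-NIELSEN, O.E. and COX, D.R. (1994) {\it Inference and
Asymptotics.} London: Chapman and Hall.

\noindent COX, D.R. (1975) Prediction intervals and empirical Bayes confidence
intervals. In {\it Perspectives in Probability and Statistics} (ed.\ J. Gani),
47--55. London: Academic Press.

\noindent HARTIGAN, J.A. (1987) Estimation of a convex density contour in two
dimensions. {\it Journal of the American Statistical Association} 82, 267--270.

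\noindent KABAILA, P. and SYUHADA, K. (2007) The relative efficiency of
prediction intervals. {\it Communications in Statistics -- Theory and Methods}
36, 2673--2686.

\noindent KABAILA, P. and SYUHADA, K. (2008) Improved prediction limits for
AR($p$) and ARCH($p$) processes. {\it Journal of Time Series Analysis} 29,
213--223.

\noindent KABAILA, P. and SYUHADA, K. (2009) The asymptotic efficiency of
improved prediction intervals. arXiv:0901.1911.

\noindent M\"ULLER, D.W. and SAWITZKI, G. (1991) Excess mass estimates and tests
for multimodality. {\it Journal of the American Statistical Association} 86,
738--746.

\noindent OHN, I. (2026) Coverage and shape of conformal highest-density sets: a
minimax theory. arXiv:2611.11909.

\noindent POLONIK, W. (1995) Measuring mass concentrations and estimating
density contour clusters -- an excess mass approach. {\it Annals of Statistics}
23, 855--881.

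\noindent UEKI, M. and FUEDA, K. (2007) Adjusting estimative prediction limits.
{\it Biometrika} 94, 509--511.

\noindent VIDONI, P. (2004) Improved prediction intervals for stochastic process
models. {\it Journal of Time Series Analysis} 25, 137--154.

\end{document}
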